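\documentclass[10pt,a4paper]{article}
\usepackage[a4paper]{geometry}
\usepackage{amssymb,amsmath,amsthm}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\oo}{\mathbf{o}}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\newcommand{\RE}{\operatorname{Re}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\Tr}{\operatorname{Tr}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\title{On recovering the law of a random three-term recurrence from its Lifshitz tail}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether the limiting zero distribution, or density of states, of the polynomials $P_{n+1}(z)=(z-b_{n+1})P_n(z)-a_nP_{n-1}(z)$ determines the law of their stationary random coefficients. We treat two classes of nonconstant laws. In the first, the pairs $(b_n,a_n)$ range over a finite product set and form a Markov chain of any order with positive transition probabilities, or more generally a Gibbs process for a H\"older potential on the full shift. In the second, $(a_n)$ and $(b_n)$ are independent bounded i.i.d.\ sequences, and the largest value of each is an isolated atom. We prove that two laws from these classes with the same density of states coincide up to reflection. In fact it suffices that the masses which the two densities of states give to $(E_+-\varepsilon,\infty)$, where $E_+$ is the upper edge of the spectrum, have ratio $1+O(\varepsilon^j)$ for every $j$. An example shows that uniqueness can fail for Markov chains with forbidden transitions.
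\end{abstract}

\section{Introduction}

Let $(b_n,a_n)_{n\in\ZZ}$ be a bounded stationary ergodic sequence with $b_n\in\mathbb{R}$ and $a_n>0$. Its law $\PP$ will be called an \emph{ensemble}. The recurrence
\begin{equation}\label{rec}
P_{n+1}(z)=(z-b_{n+1})P_n(z)-a_nP_{n-1}(z),\qquad P_{-1}=0,\quad P_0=1,
\end{equation}
is associated with the Jacobi operator
\[
(J\psi)_n=\sqrt{a_{n-1}}\,\psi_{n-1}+b_n\psi_n+\sqrt{a_n}\,\psi_{n+1}.
\]
If $J_I$ denotes the restriction of $J$ to an interval $I\subset\ZZ$, then $P_n(z)=\det(z-J_{[1,n]})$. Almost surely, the normalized eigenvalue counting measures of $J_{[1,n]}$, and those of $J_{[-n',n]}$ as $n,n'\to\infty$, converge weakly to a nonrandom probability measure $\sigma$ without atoms, the \emph{density of states}; see \cite{PF}. The reflected sequence $(b_{-n},a_{-n-1})_{n\in\ZZ}$, whose law we denote by $\PP^*$, has the same density of states.

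The question studied here is whether $\sigma$ determines $\PP$ up to reflection. Some restriction is necessary, since periodic Jacobi matrices come in isospectral tori \cite{Teschl}. We call an ensemble \emph{admissible} if it is not concentrated on one constant sequence and is of one of the following two types.

\begin{itemize}
\item[(G)] The letters $(b_n,a_n)$ take values in a finite product set $\mathcal B\times\mathcal A$. The conditional probability $g(c\,|\,Z)$ that the next letter is $c$, given the past $Z$, has a version that is defined for all $c\in\mathcal B\times\mathcal A$ and all $Z$ and is bounded below by a positive constant. Moreover, for some $\theta<1$, this version satisfies $|g(c\,|\,Z)-g(c\,|\,Z')|\le C\theta^n$ whenever the $n$ most recent letters of $Z$ and $Z'$ agree.
\item[(I)] All the variables $a_n,b_n$ are independent, with $a_n$ of law $\mu$ and $b_n$ of law $\nu$. The largest point of $\supp\mu$ is isolated in $\supp\mu$, and the same holds for $\nu$.
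\end{itemize}

Type (G) contains the Markov chains of every finite order with positive transition probabilities, and the Gibbs measures of H\"older potentials on the full shift \cite{Bowen}. In both types one of the two sequences may be constant. Thus Dyson's chain $b_n\equiv0$ \cite{Dyson} and the discrete Schr\"odinger operator $a_n\equiv1$ are included.

Our main result is Theorem~\ref{main}. Let $\PP$ and $\wt\PP$ be admissible, with densities of states $\sigma$ and $\wt\sigma$, and let $E_+=\max\supp\sigma$. The theorem states that if
\begin{equation}\label{hyp}
\frac{\wt\sigma((E_+-\varepsilon,\infty))}{\sigma((E_+-\varepsilon,\infty))}=1+O(\varepsilon^j)\quad\text{as }\varepsilon\downarrow0,\qquad\text{for every }j\ge1,
\end{equation}
then $\wt\PP=\PP$ or $\wt\PP=\PP^*$. The alphabets, the orders of the chains and the types of the two ensembles are not assumed to agree. The denominator in \eqref{hyp} is the \emph{Lifshitz tail} \cite{Lif}. It is of order $\exp(-\mathrm{const}/\sqrt\varepsilon)$, and its exponent only reflects the probability of long runs of the largest coefficients. Nevertheless, among admissible ensembles, its complete asymptotics determine all values of the coefficients and all their correlations, up to reflection.

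The mechanism is the following. An eigenvalue near $E_+$ belongs to a long run of the largest coefficients, and its position depends on the phases with which a wave is reflected at the two ends of the run. The length of a run is an integer, so the tail oscillates. Each harmonic of the oscillation has an amplitude with an asymptotic power series. We show that this series determines an analytic function of the energy \emph{outside} the spectrum. Together, these functions give the distribution of the product of the two reflection coefficients at large energies, where the letters can be read off one at a time.

We now describe the closest earlier work. L\'opez-Garc\'ia and Prokhorov \cite{LP} consider $b_n\equiv0$ and i.i.d.\ $a_n$ with finite moments. They invert, by sums over planar trees, the triangular relations between the moments of $\mu$ and those of $\sigma$. It follows that the whole of $\sigma$ determines $\mu$ when $\mu$ is determined by its moments, and their paper was our starting point. The triangular structure is lost when both sequences are random or when the coefficients are correlated, because a new moment of $\sigma$ then brings in several new unknowns. We know of no previous uniqueness theorem in those cases, even under the assumption $\sigma=\wt\sigma$, nor of one that uses only a neighborhood of the edge. The existence side of the inverse problem, for general stationary Jacobi matrices, was treated by Carmona and Kotani \cite{CK}. The rigidity of finitely valued coefficients appears, in another form, in Kotani's work \cite{Kotani}.

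For the direct problem, periodic amplitudes in the Lifshitz tails of binary chains were found by Nieuwenhuizen, Luck and their collaborators \cite{NL85,NLCHV,NL87}. The picture of an oscillating tail produced by long runs is theirs. Rigorous bounds which identify the exponent are in \cite{SB,BBW,SM}. We use the bracketing method of \cite{Simon}, and the decomposition into runs of \cite{BBW,SM}. Our passage from an asymptotic series to an analytic function is a variant of the Watson--Nevanlinna uniqueness theorem; see \cite{Sokal}.

In Section~\ref{sec:wells} we introduce the runs, which we call wells, and the phases attached to their ends. In Section~\ref{sec:amp} we define the amplitudes and show that they are determined by their formal series. In Section~\ref{sec:asymp} we extract these series from the Lifshitz tail. Section~\ref{sec:unique} contains the recovery of the ensemble, the main theorem, a consequence for the moments studied in \cite{LP}, and an example showing that positivity in (G) cannot be dropped. A lemma on analytic functions is proved in the Appendix. We prove nothing about i.i.d.\ laws whose largest value is not an isolated atom.

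\section{Wells and associated continued fractions}\label{sec:wells}

Let $\PP$ be admissible, and let $a_+,b_+$ be the largest values of $a_n,b_n$. Replacing $J$ by $(J-b_+)/\sqrt{a_+}$, we obtain a \emph{normalized} ensemble, for which
\begin{equation}\label{range}
a_n\in[0,1-\delta]\cup\{1\},\qquad b_n\in[-B,-\delta]\cup\{0\}
\end{equation}
with some $0<\delta<1\le B$. All ensembles are admissible and normalized until Subsection~\ref{sub:main}. The letters $C,c$ denote positive constants that may change from line to line. We write $O(L^{-\infty})$ for a quantity that is $O(L^{-j})$ for every $j$, and $e_n$ for the standard basis vectors.

\subsection{Wells and their surroundings}

Put $\oo=(0,1)$. Let $\Omega$ be the set of sequences $X=(b_n,a_n)_{n\ge0}$ satisfying \eqref{range}, and let $\Omega'$ be the subset where $(b_0,a_0)\ne\oo$. A two-sided sequence, seen from a site $j$, gives two elements of $\Omega$:
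\[
X_j^+=(b_{j+n},a_{j+n})_{n\ge0},\qquad X_j^-=(b_{j-n},a_{j-n-1})_{n\ge0}.
\]
Their laws are denoted by $\PP_+$ and $\PP_-$. Both have as support the set of all sequences with entries in the supports of $b_0$ and $a_0$, respectively.

An interval $[i,j]$, of \emph{length} $j-i\ge1$, is \emph{free} if $a_n=1$ for $i\le n<j$ and $b_n=0$ for $i<n<j$. A \emph{well} is a maximal free interval, that is, a free interval with $X_i^-,X_j^+\in\Omega'$. Two distinct wells share at most an endpoint.

\begin{lemma}\label{lem:Q}
There are $p,\theta\in(0,1)$ and measures $Q_\pm$ on $\Omega'$, with $C^{-1}\PP_\pm\le Q_\pm\le C\PP_\pm$ on $\Omega'$, such that $Q=Q_-\otimes Q_+$ satisfies
\begin{equation}\label{wellprob}
\bigl|\PP\bigl([0,\ell]\text{ is a well},\ (X_0^-,X_\ell^+)\in S\bigr)-p^\ell Q(S)\bigr|\le C(\theta p)^\ell
\end{equation}
for all $\ell\ge1$ and all Borel sets $S\subset\Omega'\times\Omega'$. Also, $\PP([0,\ell]\text{ is free})\le Cp^\ell$.
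\end{lemma}

\begin{proof}
For type (I), put $p_a=\mu(\{1\})$ and $p_b=\nu(\{0\})$. The interval $[0,\ell]$ is free with probability $p_a^\ell p_b^{\ell-1}$, and $\PP_-=\PP_+$. By independence, the left-hand side of \eqref{wellprob} vanishes for
\begin{equation}\label{Qiid}
p=p_ap_b,\qquad Q_-=Q_+=p_b^{-1/2}\,\PP_+|_{\Omega'}.
\end{equation}

For type (G), let $\Pi_Z$ be the law of the future given the past $Z$. Its cylinder probabilities are products of values of $g$. Hence $d\Pi_Z/d\Pi_{Z'}=\exp(O(\theta^n))$ if the $n\ge0$ most recent letters of $Z$ and $Z'$ agree. Put $p=g(\oo\,|\,\oo^\infty)$ and $Q_+=\Pi_{\oo^\infty}|_{\Omega'}$. The case $n=0$ shows that $Q_+$ is comparable to $\PP_+$ on $\Omega'$.

The function $q(X)=\PP(a_0=1\,|\,X_0^-=X)$ is bounded below by a positive constant. On the event $a_0=1$, the past $Z=(b_n,a_n)_{n\le0}$ is a function $Z(X)$ of $X=X_0^-$. Given this past, $[0,\ell]$ is free with probability
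\[
\prod_{j=0}^{\ell-2}g(\oo\,|\,Z\oo^j)=p^{\ell-1}H(Z)\bigl(1+O(\theta^\ell)\bigr),\qquad H(Z)=\prod_{j\ge0}\frac{g(\oo\,|\,Z\oo^j)}{p},
\]
and $\log H$ is bounded. In that event $X_\ell^+$ has law $\Pi_{Z\oo^{\ell-1}}$, whose density with respect to $\Pi_{\oo^\infty}$ is $1+O(\theta^\ell)$. Both claims follow with $dQ_-=p^{-1}q(X)H(Z(X))\,d\PP_-$ on $\Omega'$.
\end{proof}

For a large integer $L$, let $\Omega_L$ be the set of $X\in\Omega'$ that have no free interval of length $L$ inside $[0,5L^3]$. By Lemma~\ref{lem:Q},
\begin{equation}\label{badset}
Q_\pm(\Omega'\setminus\Omega_L)\le CL^3p^L.
\end{equation}

\subsection{Phases}

We write $z=2\cosh\kappa$ and define
\begin{equation}\label{Xi}
\Xi(x,\kappa)=\frac12\int_{-1}^1\frac{e^{\kappa t}\,dt}{e^{\kappa t}-x}=\frac1{2\kappa}\log\frac{e^{\kappa}-x}{e^{-\kappa}-x}
\end{equation}
whenever the denominator in the integral does not vanish. The integral fixes the branch. If $|\kappa|\le1/2$, $x\ne1$ and $|1-x|\ge4|\kappa|$, then $|e^{\kappa t}-x|\ge|1-x|/2$. For two such points $x,x'$ we therefore have
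\begin{equation}\label{Xibound}
|\Xi(x,\kappa)|\le\frac4{|1-x|},\qquad|\Xi(x,\kappa)-\Xi(x',\kappa)|\le\frac{8|x-x'|}{|1-x|\,|1-x'|}.
\end{equation}

Inside the spectrum we use the parameters $E=2\cos k$ and $u=\pi/k$, with $u$ large. The formula
\begin{equation}\label{phase}
x=\frac{\sin k(\xi-1)}{\sin k\xi}=\cos k-\sin k\cot k\xi
\end{equation}
is an increasing bijection from $\xi\in(0,u)$ onto $x\in\mathbb R$. We call $\xi$ the \emph{phase} of $x$. For $x<1$ it equals $\Xi(x,\ii k)$. Put $C_0=4/\delta$ and $C_1=2C_0+2$. The following facts are immediate from \eqref{phase}.
\begin{itemize}
\item[1)] We have $x<E$ if and only if $\xi<u-1$. In this case $1/(E-x)$ has phase $\xi+1$.
\item[2)] The points $0$, $E-1$ and $1$ have phases $1$, $(u-1)/2$ and $(u+1)/2$.
\item[3)] For large $u$, the phase of $1-\delta/2$ is at most $C_0$, and that of $1+\delta/2$ is at least $u-C_0$.
\end{itemize}

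\begin{lemma}\label{lem:pos}
Let $u$ be large, and let $I=[n_1,n_2]$ contain no free interval of length at least $u-C_1$. Let $K$ be obtained from $J_I$ by adding $h_1,h_2\in\{0,1\}$ to the first and last diagonal entries. If $h_1=1$, assume that $[n_1,n_1+\lfloor u/4\rfloor]$ lies in $I$ and is not free. If $h_2=1$, assume the same of $[n_2-\lfloor u/4\rfloor,n_2]$. Then $E-K$ is positive definite.
\end{lemma}

\begin{proof}
Put $x_{n_1}=b_{n_1}+h_1$ and $x_n=b_n+a_{n-1}/(E-x_{n-1})$, and let $\xi_n$ be the phase of $x_n$. The pivots of $E-K$ are $E-x_n$ for $n<n_2$, and $E-x_{n_2}-h_2$. Call $n>n_1$ a \emph{reset} if $(b_n,a_{n-1})\ne\oo$. We show by induction that $\xi_n\le u-C_0-2$ for all $n$, and that $\xi_n\le C_0$ at resets.

At the start, $\xi_{n_1}\le1$ if $h_1=0$, and $\xi_{n_1}\le(u+1)/2$ if $h_1=1$. Suppose the bounds hold before $n$. By 1) and 3), $0<1/(E-x_{n-1})\le1+\delta/2$. If $n$ is a reset, \eqref{range} gives $x_n\le1-\delta/2$, so $\xi_n\le C_0$. Otherwise let $n'$ be the last reset before $n$, or $n_1$ if there is none. Then $[n',n]$ is free and $\xi_n=\xi_{n'}+n-n'$. This is at most $(u+1)/2+u/4$ if $n'=n_1$ and $h_1=1$, and at most $C_0+u-C_1$ in the other cases. The induction is complete, and $x_n<E$ for all $n$.

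If $h_2=1$, there is a reset within distance $u/4$ of $n_2$. Hence $\xi_{n_2}\le C_0+u/4<(u-1)/2$, which means that $x_{n_2}<E-1$.
\end{proof}

For $X\in\Omega$ and $z\notin(-\infty,2]$, let
\begin{equation}\label{defx}
x(X,z)=b_0+a_0\,(z-J_{[1,\infty)})^{-1}(1,1)=b_0+\cfrac{a_0}{z-b_1-\cfrac{a_1}{z-b_2-\ddots}}\,.
\end{equation}
For $h\in\{0,1\}$, define $x_{n,h}(X,z)$ in the same way with $K_{n,h}=J_{[1,n]}+h\,e_ne_n^{T}$ in place of $J_{[1,\infty)}$. Finally, put
\[
\xi(X,\kappa)=\Xi(x(X,z),\kappa),\qquad\xi_L(X,\kappa)=\Xi(x_{L^3,0}(X,z),\kappa).
\]

\begin{lemma}\label{lem:trunc}
Let $L$ be large, $X\in\Omega_L$, $L^3\le n\le5L^3$, $h\in\{0,1\}$ and $|\kappa|\le1/(2L)$. Then the spectrum of $K_{n,h}$ lies below $\RE z$, and
\begin{equation}\label{trunc1}
\RE x_{n,h}\le1-\delta,\qquad|x_{n,h}-x_{L^3,0}|\le Ce^{-cL}.
\end{equation}
If in addition $z\notin(-\infty,2]$, then
\begin{equation}\label{trunc2}
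|x-x_{L^3,0}|\le\frac{Ce^{-cL}}{\operatorname{dist}(z,(-\infty,2])}.
\end{equation}
In particular, $\xi_L(X,\cdot)$ is analytic and bounded by $C_0$ on $|\kappa|\le1/(2L)$.
\end{lemma}

\begin{proof}
Let $E_L=2\cos(\pi/(4L))$. Since $\pi^2/16>1/2$, we have $\RE z\ge E_L+1/(4L^2)$ for large $L$. Lemma~\ref{lem:pos} with $u=4L$ gives $E_L-K_{n,h}-e_1e_1^T>0$. Hence $K_{n,h}<E_L$ and $(E_L-K_{n,h})^{-1}(1,1)<1$. By the spectral theorem,
\[
|(z-K_{n,h})^{-1}(1,1)|<1,\qquad\|(z-K_{n,h})^{-1}\|\le4L^2.
\]
Thus $\RE x_{n,h}\le b_0+a_0\le1-\delta$.

Write $K=K_{L^3,0}$ and expand $(z-K)^{-1}$ in powers of $(K+B+2)/(z+B+2)$. This matrix is tridiagonal and has norm at most $1-c/L^2$. Only powers of order at least $L^3-1$ contribute to the $(1,L^3)$ entry, so
\[
|(z-K)^{-1}(1,L^3)|\le Ce^{-cL}.
\]
Each of $K_{n,h}$ and $J_{[1,\infty)}$ differs from a direct sum with first summand $K$ by a bounded matrix supported on the sites $L^3$ and $L^3+1$. The resolvent identity now gives the remaining estimates. The last assertion follows from \eqref{Xibound}.
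\end{proof}

\section{The amplitudes $F_m$ and associated formal series}\label{sec:amp}

For $m\in\ZZ$ put $s_m=\log(1/p)+2\pi\ii m$, and define
\begin{align}
F_m(\kappa)&=\int_{\Omega'\times\Omega'}e^{s_m(\xi(X,\kappa)+\xi(Y,\kappa))}\,dQ(X,Y),\qquad\kappa>0,\label{defF}\\
F_{m,L}(\kappa)&=\int_{\Omega_L\times\Omega_L}e^{s_m(\xi_L(X,\kappa)+\xi_L(Y,\kappa))}\,dQ(X,Y),\qquad|\kappa|\le1/(2L).\notag
\end{align}
For $\kappa>0$, induction on the convergents in \eqref{defx} gives $x(X,z)\le b_0+a_0e^{-\kappa}$, which is at most $(1-\delta)e^{-\kappa}$ on $\Omega'$. The functions $x(X,\cdot)$ are analytic and locally bounded uniformly in $X$. Therefore $F_m$ is well defined and real analytic on $(0,\infty)$.

We need to continue $F_m$ to the discs $D_R=\{\kappa:\RE(1/\kappa)>R\}$, which are tangent to the imaginary axis at $0$.

\begin{lemma}\label{lem:disc}
If $R$ is large, then for all $X\in\Omega'$ and $\kappa\in D_R$,
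\[
\operatorname{dist}(z,(-\infty,2])\ge|\kappa|^3,\qquad|1-x(X,z)|\ge\tfrac12\delta R|\kappa|.
\]
Consequently $\xi(X,\cdot)$ is analytic on $D_R$, and $|\xi(X,\kappa)|\le8/(\delta R|\kappa|)$.
\end{lemma}

\begin{proof}
Put $w=2\sinh(\kappa/2)$, so that $z-2=w^2$ and $1/w=1/\kappa+O(\kappa)$. For $t\ge0$,
\[
|w^2+t|=|w|\,|w+t/w|\ge|w|\RE w=|w|^3\RE(1/w).
\]
This proves the first inequality.

Let $\Pi=\{y:\RE(y/w)\ge0\}$. This half-plane contains $[0,\infty)$. It is invariant under $f(y)=(y+w^2)/(1+y+w^2)$, because $w/f(y)=w+(y/w+w)^{-1}$. If $X'$ is $X$ with its first letter removed, then
\[
1-x(X,z)=(1-a_0-b_0)+a_0f\bigl(1-x(X',z)\bigr).
\]
Induction on the convergents, followed by a passage to the limit, shows that $1-x(X,z)\in\Pi$ for all $X\in\Omega$. For $X\in\Omega'$ we have $1-a_0-b_0\ge\delta$, and so $\RE((1-x)/w)\ge\delta\RE(1/w)$. This gives the second inequality. The rest follows from \eqref{Xibound}.
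\end{proof}

\begin{proposition}\label{prop:qa}
For each $m\in\ZZ$ there are numbers $f_{m,j}$, $j\ge0$, such that for every $n$,
\begin{equation}\label{series}
F_{m,L}(\kappa)=\sum_{j<n}f_{m,j}\kappa^j+O(L^{-n})\qquad\text{uniformly for }|\kappa|\le1/(2L).
\end{equation}
If $f_{m,j}=0$ for all $j$, then $F_m=0$ on $(0,\infty)$. If two ensembles satisfy $f_{m,j}=\wt f_{m,j}$ for all $j$, then $F_m=\wt F_m$ on $(0,\infty)$.
\end{proposition}

\begin{proof}
Fix $m$. The functions $F_{m,L}$ are uniformly bounded. By \eqref{badset}, \eqref{Xibound} and \eqref{trunc1},
\[
|F_{m,L+1}(\kappa)-F_{m,L}(\kappa)|\le Ce^{-cL},\qquad|\kappa|\le1/(2L+2).
\]
Part 1) of Lemma~\ref{lem:app} gives \eqref{series}.

By Lemma~\ref{lem:disc}, formula \eqref{defF} defines an analytic function on $D_R$. Let $\kappa\in D_R$ with $1/(8L)\le|\kappa|\le1/(2L)$. For $X\in\Omega_L$, the estimates \eqref{Xibound}, \eqref{trunc2} and Lemma~\ref{lem:disc} give $|\xi-\xi_L|\le CL^4e^{-cL}$. The contribution to \eqref{defF} of the complement of $\Omega_L\times\Omega_L$ is at most
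\[
CL^3p^L\exp\Bigl(\frac{128\,|s_m|\,L}{\delta R}\Bigr).
\]
This is exponentially small if $R$ is large enough, depending on $m$. Hence $|F_m-F_{m,L}|\le Ce^{-cL}$ at these points. Now apply part 2) of Lemma~\ref{lem:app} to $F_m$, or to $F_m-\wt F_m$. The function vanishes on $D_R$, and by real analyticity on all of $(0,\infty)$.
\end{proof}

\section{Asymptotics}\label{sec:asymp}

We use the notation
\[
N(u)=\sigma\bigl((2\cos(\pi/u),\infty)\bigr),\qquad\Theta(v)=\sum_{\ell\in\ZZ,\ \ell>v}p^\ell.
\]
For $X,Y\in\Omega_L$ and $u\ge8L$, put $S_L(u)=\xi_L(X,\ii\pi/u)+\xi_L(Y,\ii\pi/u)$. This is a sum of two phases, and it lies in $(0,2C_0]$.

\begin{theorem}\label{thm:tail}
There is $c>0$ such that, for $L$ large, $\eta=e^{-cL}$ and $8L\le u\le32L$,
\begin{equation}\label{tail}
\int_{\Omega_L^2}\Theta(u-S_L(u)+\eta)\,dQ-\eta p^u\le N(u)\le\int_{\Omega_L^2}\Theta(u-S_L(u)-\eta)\,dQ+\eta p^u.
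\end{equation}
In particular, $C^{-1}p^u\le N(u)\le Cp^u$ for large $u$, and $\max\supp\sigma=2$.
\end{theorem}

\begin{proof}
Call a well \emph{long} if its length is at least $u-C_1$. A long well $[i,j]$ is \emph{good} if its length is at most $3u/2$ and $X_i^-,X_j^+\in\Omega_L$. Other long wells are \emph{bad}. By \eqref{wellprob} and \eqref{badset}, the density of sites that belong to bad wells is at most
\begin{equation}\label{baddens}
\sum_\ell(\ell+1)\,\PP([0,\ell]\text{ is a bad well})\le Cp^ue^{-cL}.
\end{equation}
The \emph{block} of a good well $[i,j]$ is the interval $[i-L^3,j+L^3]$. Every other long well is at distance more than $4L^3$ from a good well. So each block is at distance more than $2L^3$ from the other blocks and from the bad wells. For $h\in\{0,1\}$, let $n_h$ be the number of eigenvalues above $E=2\cos(\pi/u)$ of the restriction of $J$ to a block, with $h$ added to its first and last diagonal entries.

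Good wells have positive density. Hence we may compute $N(u)$ along intervals $I\uparrow\ZZ$ that begin and end with a block. Let $n(I)$ be the number of eigenvalues of $J_I$ above $E$. We claim that
\begin{equation}\label{bracket}
\sum_{\text{blocks in }I}n_0\le n(I)\le\sum_{\text{blocks in }I}n_1+\#\{\text{sites of bad wells in }I\}.
\end{equation}
The lower bound is Cauchy's interlacing inequality for the restriction to the union of the blocks. For the upper bound, first delete the sites of bad wells. Each deletion lowers the count by at most one. Then cut every bond leaving a block by means of $2\sqrt{a_n}\,\psi_n\psi_{n+1}\le\psi_n^2+\psi_{n+1}^2$, and add $1$ at the two ends of $I$. These operations increase the quadratic form. The resulting pieces other than the blocks satisfy the hypotheses of Lemma~\ref{lem:pos}, so they have no eigenvalue above $E$. This proves \eqref{bracket}.

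We next compute $n_h$ for a good well $[0,\ell]$. By Lemma~\ref{lem:trunc}, the two parts of the block outside the well have spectrum below $E$. Taking a Schur complement, we see that $n_h$ is the number of eigenvalues above $E$ of the Jacobi matrix on $[0,\ell]$ with off-diagonal entries $1$ and diagonal $(x_-,0,\dots,0,x_+)$, where
\[
x_-=x_{L^3,h}(X_0^-,E),\qquad x_+=x_{L^3,h}(X_\ell^+,E).
\]
Let $\xi_\pm$ be the phases of $x_\pm$. The solutions satisfying the left and right boundary conditions are $\sin k(n+\xi_-)$ and $\sin k(\ell-n+\xi_+)$. Thus $E$ is an eigenvalue exactly when $\ell+\xi_-+\xi_+\in u\ZZ$. The eigenvalues are simple and strictly increasing in $\xi_\pm$. As $\xi_\pm\downarrow0$, two of them tend to $-\infty$, and the others decrease to $2\cos(\pi q/\ell)$, $1\le q<\ell$. Consequently
\[
n_h=\#\{q\ge1:\ qu<\ell+\xi_-+\xi_+\}.
\]
Since $\ell\le3u/2$ and $\xi_\pm\le C_0$, this number is $1$ if $\ell>u-\xi_--\xi_+$, and $0$ otherwise. For both values of $h$, \eqref{Xibound} and \eqref{trunc1} give $\xi_-+\xi_+=S_L(u)+O(e^{-cL})$, with $(X,Y)=(X_0^-,X_\ell^+)$.

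Divide \eqref{bracket} by $|I|$ and apply the ergodic theorem, \eqref{wellprob} and \eqref{baddens}. The condition $\ell>u-S_L(u)-1$ already implies that the well is long. Lengths above $3u/2$ contribute $O(p^{3u/2})$ to $\Theta$. After decreasing $c$ we obtain \eqref{tail}.
\end{proof}

For $\gamma\in\mathbb R$ and $\chi\in C_c^\infty((8,32))$, define
\[
I_L(\gamma,\chi)=\frac1L\int N(u)\,p^{-u}e^{2\pi\ii\gamma u}\chi(u/L)\,du.
\]

\begin{proposition}\label{prop:extract}
Fix $\gamma\in\mathbb R$. If $\gamma\notin\ZZ$, then $I_L(\gamma,\chi)=O(L^{-\infty})$. If $\gamma=m\in\ZZ$, then for every $n$,
\begin{equation}\label{extract}
I_L(m,\chi)=\frac1{s_m}\sum_{j<n}f_{m,j}\Bigl(\frac{\ii\pi}L\Bigr)^j\int\chi(t)\,t^{-j}\,dt+O(L^{-n}).
\end{equation}
Both estimates are uniform for $\chi$ in bounded subsets of $C_c^\infty((8,32))$.
\end{proposition}

\begin{proof}
Since $\pi/8<1/2$, Cauchy's estimates show that each derivative of the real function $t\mapsto S_L(Lt)$ is bounded on $[8,32]$, uniformly in $L$ and in $X,Y\in\Omega_L$. In particular, $u-S_L(u)$ has derivative $1+O(1/L)$. So it lies within $\eta$ of an integer only on a subset of $[8L,32L]$ of measure $O(L\eta)$. By \eqref{tail}, replacing $N(u)$ by $\int_{\Omega_L^2}\Theta(u-S_L(u))\,dQ$ changes $I_L$ by $O(\eta)$.

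The function $p^{-v}\Theta(v)$ has period $1$ and equals $p^{1-v}/(1-p)$ on $[0,1)$. Computing its Fourier coefficients, we find
\[
\Theta(v)=\sum_{l\in\ZZ}\frac{e^{-s_lv}}{s_l}\qquad\text{in }L^2_{\rm loc}(\mathbb R).
\]
For fixed $X,Y$ we may integrate this series term by term. The term with index $l$ contributes
\[
\frac1{s_l}\int\exp\bigl(2\pi\ii\,[(\gamma-l)Lt+l\,S_L(Lt)]\bigr)\,p^{-S_L(Lt)}\chi(t)\,dt.
\]
For $l\ne\gamma$ the ratios $l/(\gamma-l)$ are bounded. The expression in square brackets is therefore $(\gamma-l)L$ times a function that differs from $t$ by $O(1/L)$, together with all its derivatives. Repeated integration by parts bounds the term by $C_n(|\gamma-l|L)^{-n}$ for every $n$. The sum of these terms is $O(L^{-\infty})$.

If $\gamma=m\in\ZZ$, the remaining term, integrated with respect to $Q$, equals
\[
\frac1{s_m}\int F_{m,L}\Bigl(\frac{\ii\pi}{Lt}\Bigr)\chi(t)\,dt.
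\]
Now use \eqref{series}.
\end{proof}

\section{Reflection coefficients and uniqueness}\label{sec:unique}

\subsection{The amplitudes at large energies}

Put $\zeta=e^{-\kappa}$, so that $z=\zeta+\zeta^{-1}$. The \emph{defects} of $X\in\Omega$ are the nonnegative numbers
\[
d_{2n}=-b_n\quad\text{(site defects)},\qquad d_{2n+1}=1-a_n\quad\text{(bond defects)}.
\]
The \emph{reflection coefficient} of $X$ is
\[
r(X,\zeta)=\frac{\zeta-x(X,z)}{1-\zeta\,x(X,z)}.
\]
It is analytic and bounded in a disc about $\zeta=0$, uniformly in $X$.

\begin{lemma}\label{lem:diff}
If the first $n\ge0$ letters of $X$ and $X'$ agree, then
\begin{equation}\label{diff}
r(X')-r(X)=a_0\cdots a_{n-1}\,\zeta^{2n}\bigl(d'_{2n}-d_{2n}+(d'_{2n+1}-d_{2n+1})\zeta\bigr)\Bigl(1+\zeta\sum_{j=0}^n(b_j+b_j')\Bigr)+O(\zeta^{2n+2}).
\end{equation}
In particular, if the defects with index less than $j$ agree, then
\begin{equation}\label{diff1}
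r(X')-r(X)=\pi_j(X)\,(d_j'-d_j)\,\zeta^j+O(\zeta^{j+1}),\qquad\pi_j(X)=\prod_{l<j,\ l\text{ odd}}(1-d_l).
\end{equation}
\end{lemma}

\begin{proof}
Let $x_j,x_j'$ be the continued fractions \eqref{defx} of the two sequences with their first $j$ letters removed. Then
\[
r(X')-r(X)=\frac{(1-\zeta^2)(x_0-x_0')}{(1-\zeta x_0)(1-\zeta x_0')},\qquad x_j-x_j'=\frac{a_j\,(x_{j+1}-x_{j+1}')}{(z-x_{j+1})(z-x_{j+1}')}\quad(j<n).
\]
It remains to insert $x_j=b_j+a_j\zeta+O(\zeta^2)$ and $(z-x_j)^{-1}=\zeta(1+b_j\zeta+O(\zeta^2))$.
\end{proof}

For $X\in\Omega'$, let $\iota(X)\in\{0,1\}$ be the index of its first nonzero defect, and put $\rho=\zeta^{-\iota}r$. The expansions just used give, uniformly in $X$,
\begin{equation}\label{rho}
\rho(X,\zeta)=\begin{cases}d_0+(d_1-d_0^2)\,\zeta+O(\zeta^2),&\iota=0,\\ d_1+(1-d_1)\,d_2\,\zeta+O(\zeta^2),&\iota=1.\end{cases}
\end{equation}
Thus $\log\rho$ is analytic in a fixed disc about $0$, and is bounded there by a constant $T$. By \eqref{Xi}, $e^{-2\kappa\xi}=\zeta r$, that is,
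\begin{equation}\label{xirho}
\xi=\frac{1+\iota}2-\frac{\log\rho}{2\kappa}.
\end{equation}

Put $\wh Q_\pm=p^{-\iota/2}Q_\pm$. For small $\zeta>0$, let $\lambda^0_\pm$ and $\lambda^1_\pm$ be the images under $\log\rho(\cdot,\zeta)$ of the restrictions of $\wh Q_\pm$ to $\{\iota=0\}$ and $\{\iota=1\}$. Define
\[
\Lambda^{\rm ev}=(\lambda_-^0+\lambda_-^1)*(\lambda_+^0+\lambda_+^1),\qquad\Lambda^{\rm od}=(\lambda_-^0-\lambda_-^1)*(\lambda_+^0-\lambda_+^1).
\]
Convolution of compactly supported signed measures has no zero divisors, since their Fourier transforms are entire. We use this twice below.

\begin{proposition}\label{prop:large}
The following statements hold.
\begin{itemize}
\item[1)] If two ensembles have the same $p$ and the same functions $F_m$, then they have the same $\Lambda^{\rm ev}$ and $\Lambda^{\rm od}$ for all small $\zeta>0$.
\item[2)] Let $\lambda^0$ be one of the measures $\lambda^0_\pm$ of an ensemble, and let $\wt\lambda^1$ be one of the measures $\lambda^1_\pm$ of the same or another ensemble. Unless both are zero, $\lambda^0\ne\wt\lambda^1$ for all small $\zeta>0$.
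\item[3)] For every ensemble, $F_2\not\equiv0$, and $F_m\not\equiv0$ for some odd $m$.
\end{itemize}
\end{proposition}

\begin{proof}
By \eqref{defF} and \eqref{xirho},
\begin{equation}\label{Fourier}
p\,F_m(\kappa)=\int p^{t/(2\kappa)}e^{-\pi\ii mt/\kappa}\,d\Lambda(t),
\end{equation}
where $\Lambda=\Lambda^{\rm ev}$ for even $m$ and $\Lambda=\Lambda^{\rm od}$ for odd $m$. As $m$ runs through one parity class, the integrands are a fixed nonvanishing function times the characters of $\mathbb R/\kappa\ZZ$. The measures are supported in $[-2T,2T]$. So for $\kappa>4T$ each of them is determined by the corresponding integrals. This proves 1).

For 2) we may assume that both measures are nonzero. Let $\beta$ be the smallest positive site defect of the first ensemble, and $\alpha$ the smallest positive bond defect of the second. The supports of the measures $\PP_\pm$ are product sets, so \eqref{rho} gives
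\[
\exp(\min\supp\lambda^0)=\beta-\beta^2\zeta+O(\zeta^2),\qquad\exp(\min\supp\wt\lambda^1)=\alpha+O(\zeta^2).
\]
These numbers differ for all small $\zeta>0$.

Finally, \eqref{Fourier} shows that $pF_2(\kappa)\to\wh Q_-(\Omega')\,\wh Q_+(\Omega')>0$ as $\kappa\to\infty$. If all odd amplitudes vanished, then $\Lambda^{\rm od}=0$ for small $\zeta$. This would force $\lambda_-^0=\lambda_-^1$ or $\lambda_+^0=\lambda_+^1$, contrary to 2).
\end{proof}

\subsection{Finite alphabets}

In this subsection $\PP$ and $\wt\PP$ are of type (G). We restrict $\Omega$ to the sequences in which each $a_n$ and each $b_n$ is a value allowed by at least one of the two ensembles. For $X,Y\in\Omega'$, put
\[
W(X,Y)=\log\rho(X,\cdot)+\log\rho(Y,\cdot),
\]
and let $W_n(X,Y)$ be its Taylor polynomial of degree $n$ at $\zeta=0$. The measure $\Lambda^{\rm ev}$ is the distribution of $W(\zeta)$ under $\wh Q_-\otimes\wh Q_+$. We look for pairs $X,Y$ that can be recovered from $W$.

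Let $\delta_0$ be the smallest positive defect occurring in $\Omega$. Put $\iota_0=0$ if $\delta_0$ occurs as a site defect, and $\iota_0=1$ otherwise. Let $X^0$ be the sequence whose only nonzero defect is $d_{\iota_0}=\delta_0$. Write $[X]_n$ for the set of sequences whose defects $d_0,\dots,d_{n+\iota_0}$ agree with those of $X$. We define a cylinder $\mathcal Z\subset\Omega'$ in two cases.
\begin{itemize}
\item[A)] Some positive bond defect occurs. Let $\alpha$ be the smallest one, and choose $M\ge1$ with $(1-\alpha)^MB<\delta_0$. Then $\mathcal Z$ is defined by the following conditions: $d_0,d_1,d_2$ are as in $X^0$, and for $3\le j\le2M+1$ we have $d_j=\alpha$ if $j$ is odd and $d_j=0$ if $j$ is even.
\item[B)] All bond defects vanish. Then $\mathcal Z=\{d_0=d_2=\delta_0\}$.
\end{itemize}

\begin{lemma}\label{lem:decode}
Let $X\in\mathcal Z$, let $n\ge1$ be odd, and let $X',Y'\in\Omega'$. Then $W_n(X',Y')=W_n(X,X^0)$ if and only if, after possibly exchanging $X'$ and $Y'$, we have $X'\in[X]_n$ and $Y'\in[X^0]_n$.
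\end{lemma}

\begin{proof}
Sufficiency follows from \eqref{diff1}. Conversely, suppose the two polynomials are equal. Their constant term is $2\log\delta_0$, so the first nonzero defects of $X'$ and $Y'$ both equal $\delta_0$. We claim that $\iota(X')=\iota(Y')=\iota_0$. For $\iota_0=1$ this is clear. For $\iota_0=0$, the coefficient of $\zeta$ in $W(X,X^0)$ is $-2\delta_0$. By \eqref{rho}, the coefficient of $\zeta$ in $\log\rho(X')$ is at least $-\delta_0$, with equality only if $\iota(X')=0$. The same holds for $Y'$, and the claim follows.

In case A), suppose that $X'$ agrees with $X$, and $Y'$ with $X^0$, in all defects of index less than $j$, where $\iota_0<j\le n+\iota_0$. Comparing the coefficients of $\zeta^{j-\iota_0}$ by means of \eqref{diff1}, we obtain
\begin{equation}\label{step}
d_j(Y')+t_j\,d_j(X')=t_j\,d_j(X),\qquad t_j=\frac{\pi_j(X)}{\pi_j(X^0)}>0.
\end{equation}
It suffices to prove that $d_j(Y')=0$, for then $d_j(X')=d_j(X)$. This is immediate if $d_j(X)=0$. There are three remaining possibilities.
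\begin{itemize}
\item[1)] If $j=3$, then \eqref{step} reads $d_3(X')+d_3(Y')=\alpha$, so one of the two terms is zero. Since $X$ and $X^0$ agree before this index, we may exchange $X'$ and $Y'$ to make $d_3(Y')=0$.
\item[2)] If $j$ is odd and $3<j\le2M+1$, then $t_j<1$. The bond defect $d_j(Y')$ is less than $\alpha$, hence zero.
\item[3)] If $j>2M+1$, then $d_j(Y')\le(1-\alpha)^MB<\delta_0$, so again $d_j(Y')=0$.
\end{itemize}

In case B), put $V_j=d_0+d_2+\dots+d_{2j}$. Suppose that $X'$ agrees with $X$, and $Y'$ with $X^0$, in the first $j\ge1$ letters, where $2j+1\le n$. By \eqref{diff} and \eqref{rho},
\[
\log\frac{\rho(X')}{\rho(X)}=\frac{\zeta^{2j}}{\delta_0(1-\delta_0\zeta)}\Bigl(V_j(X')-V_j(X)-\bigl(V_j(X')^2-V_j(X)^2\bigr)\zeta\Bigr)+O(\zeta^{2j+2}),
\]
and the same formula holds for $Y'$ and $X^0$. Adding the two, we see that the pairs $V_j(X'),V_j(Y')$ and $V_j(X),\delta_0$ have the same sum and the same sum of squares. So they agree as unordered pairs. If $V_{j-1}(X)>\delta_0$, then $V_j(X')>\delta_0$, which forces $V_j(Y')=\delta_0$. If $V_{j-1}(X)=\delta_0$, then $X$ and $X^0$ agree so far, and we may arrange $V_j(Y')=\delta_0$ by an exchange. In either event the agreement extends by one letter.
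\end{proof}

\begin{proposition}\label{prop:G}
If two normalized ensembles of type {\rm(G)} have the same $\Lambda^{\rm ev}$ for all small $\zeta>0$, then $\wt\PP=\PP$ or $\wt\PP=\PP^*$.
\end{proposition}

\begin{proof}
Fix $n$. The polynomial $W_n$ depends on finitely many letters, so it takes finitely many values. Two different values differ by at least $c_n\zeta^n$ at small $\zeta>0$, whereas $|W(\zeta)-W_n(\zeta)|\le C_n\zeta^{n+1}$. For small $\zeta$, the number $W(\zeta)$ therefore determines the polynomial $W_n$, by a rule common to the two ensembles. Hence $W_n$ has the same distribution under the two measures $\wh Q_-\otimes\wh Q_+$.

The sequence $X^0$ is allowed by one of the ensembles. By Lemma~\ref{lem:decode} with $n=1$, the event $W_1=W_1(X^0,X^0)$ is $[X^0]_1\times[X^0]_1$. It has the same mass for both ensembles, so both allow $X^0$. It follows that at least one ensemble gives positive mass to $\mathcal Z$ and to all the sets $[X^0]_n$.

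Let $n$ be large and odd, and let $X\in\mathcal Z$. The sets $[X]_n$ and $[X^0]_n$ are disjoint. By Lemma~\ref{lem:decode}, the quantity
\[
\wh Q_+([X^0]_n)\,\wh Q_-([X]_n)+\wh Q_-([X^0]_n)\,\wh Q_+([X]_n)
\]
is the same for both ensembles. Its sum over the cylinders $[X]_n\subset\mathcal Z$ is positive. Dividing by this sum, we find that a convex combination of $\wh Q_-(\cdot\,|\,\mathcal Z)$ and $\wh Q_+(\cdot\,|\,\mathcal Z)$ agrees on these cylinders with a convex combination of the corresponding measures for $\wt\PP$. Let $n\to\infty$ along a subsequence on which the weights converge. The two limiting probability measures agree on all cylinders, so they are equal.

This common measure is absolutely continuous with respect to both $\PP_-+\PP_+$ and $\wt\PP_-+\wt\PP_+$. The four measures $\PP_\pm,\wt\PP_\pm$ are ergodic for the shift, and distinct ergodic measures are mutually singular. Therefore one of $\wt\PP_\pm$ equals one of $\PP_\pm$. Since $\PP_-=(\PP^*)_+$, and a stationary law is determined by its one-sided marginal, the proposition follows.
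\end{proof}

\subsection{The uniqueness theorem}\label{sub:main}

We no longer assume that the ensembles are normalized.

\begin{theorem}\label{main}
Let $\PP$ and $\wt\PP$ be admissible ensembles, each of type {\rm(G)} or {\rm(I)}, whose densities of states satisfy \eqref{hyp}. Then $\wt\PP=\PP$ or $\wt\PP=\PP^*$. In particular, this conclusion holds if $\sigma$ and $\wt\sigma$ agree on $(E_+-\varepsilon,\infty)$ for some $\varepsilon>0$. If $\PP$ is of type {\rm(I)}, the conclusion is $\wt\PP=\PP$.
\end{theorem}

\begin{proof}
Normalize each ensemble separately, and mark the objects belonging to $\wt\PP$ by a tilde. By Theorem~\ref{thm:tail}, each tail is positive and tends to zero at its own edge. Hence \eqref{hyp} implies
\begin{equation}\label{edge}
b_++2\sqrt{a_+}=E_+=\wt b_++2\sqrt{\wt a_+}.
\end{equation}
The hypothesis is therefore symmetric in the two ensembles.

We first show that the normalizations coincide. The parameters $u,\wt u$ of the energy $E_+-\varepsilon$ are given by
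\[
\varepsilon=4\sqrt{a_+}\,\sin^2\frac{\pi}{2u}=4\sqrt{\wt a_+}\,\sin^2\frac{\pi}{2\wt u}.
\]
With $\tau=(\wt a_+/a_+)^{1/4}$, this gives $u=\wt u/\tau+v(\wt u)$, where $v$ is analytic and vanishes at infinity. The hypothesis says that $\wt N(\wt u)=N(u)(1+O(u^{-\infty}))$. Theorem~\ref{thm:tail} then yields $\wt p=p^{1/\tau}$.

Fix a nonzero $\chi\ge0$ in $C_c^\infty((8,32))$ and an integer $m$, and put $\wt L=\lfloor\tau L\rfloor$. Changing variables from $u$ to $\wt u$, we obtain
\begin{equation}\label{compare}
I_L(m,\chi)=\wt I_{\wt L}(m/\tau,\chi_L)+O(L^{-\infty}),\qquad
\chi_L(t)=\frac{\wt L}L\,e^{s_mv(\wt Lt)}\,u'(\wt Lt)\,\chi\Bigl(\frac{u(\wt Lt)}L\Bigr).
\end{equation}
Here $\chi_L\to\chi$ in $C_c^\infty((8,32))$. If $m/\tau\notin\ZZ$, Proposition~\ref{prop:extract} shows that $f_{m,j}=0$ for all $j$, and Proposition~\ref{prop:qa} gives $F_m\equiv0$. By part 3) of Proposition~\ref{prop:large}, $m/\tau$ must be an integer for $m=2$ and for some odd $m$. Hence $1/\tau\in\ZZ$. By symmetry $\tau\in\ZZ$, so $\tau=1$. In view of \eqref{edge}, we have $\wt a_+=a_+$, $\wt b_+=b_+$ and $\wt p=p$.

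Now \eqref{compare} reads $I_L(m,\chi)=\wt I_L(m,\chi)+O(L^{-\infty})$. By \eqref{extract}, $f_{m,j}=\wt f_{m,j}$ for all $m,j$. Propositions~\ref{prop:qa} and~\ref{prop:large} give
\begin{equation}\label{Lameq}
\Lambda^{\rm ev}=\wt\Lambda^{\rm ev},\qquad\Lambda^{\rm od}=\wt\Lambda^{\rm od}\qquad\text{for all small }\zeta>0.
\end{equation}
If both ensembles are of type (G), Proposition~\ref{prop:G} completes the proof.

For an ensemble of type (I), the measures $\lambda^\iota=\lambda_\pm^\iota$ do not depend on the sign. By \eqref{Qiid} and \eqref{rho}, as $\zeta\to0$ the measures $\lambda^0$ and $\lambda^1$ converge weakly to the images of
\begin{equation}\label{limits}
p_b^{-1/2}\,\nu|_{\{b<0\}}\ \text{ under }b\mapsto\log(-b),\qquad p_a^{-1/2}\,\mu|_{\{a<1\}}\ \text{ under }a\mapsto\log(1-a).
\end{equation}
If the other ensemble is of type (G), the limit of $\Lambda^{\rm ev}$ has finite support. Then $\mu$ and $\nu$ have finite support, so both ensembles are of type (G), and we are in the previous case.

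Suppose finally that both are of type (I). Then \eqref{Lameq} says that $\lambda^0+\lambda^1$ and $\wt\lambda^0+\wt\lambda^1$ have the same convolution square, and likewise for the differences. Therefore
\[
\lambda^0+\lambda^1=\wt\lambda^0+\wt\lambda^1,\qquad\lambda^0-\lambda^1=\pm(\wt\lambda^0-\wt\lambda^1).
\]
The minus sign would give $\lambda^0=\wt\lambda^1$ and $\lambda^1=\wt\lambda^0$. These measures are not all zero, so part 2) of Proposition~\ref{prop:large} excludes this for small $\zeta$. Thus $\lambda^\iota=\wt\lambda^\iota$, and the limits \eqref{limits} agree for the two ensembles. Their total masses, $p_b^{-1/2}-p_b^{1/2}$ and $p_a^{-1/2}-p_a^{1/2}$, determine $p_b$ and $p_a$. It follows that $\nu=\wt\nu$ and $\mu=\wt\mu$. The last assertion of the theorem holds because $\PP^*=\PP$ for type (I).
\end{proof}

For the symmetric recurrence of \cite{LP}, where $b_n\equiv0$ and the $a_n$ are i.i.d.\ with law $\mu$, write $\omega_n=\int t^{2n}\,d\sigma(t)$.

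\begin{corollary}
Let $\mu,\wt\mu$ be probability measures on $(0,\infty)$ with bounded supports, neither a point mass, and suppose that the largest point of each support is isolated. If $\omega_n-\wt\omega_n=O(q^n)$ for some $0<q<4\max\supp\mu$, then $\mu=\wt\mu$.
\end{corollary}

\begin{proof}
The odd moments of $\sigma$ and $\wt\sigma$ vanish. Hence the Cauchy transform of $\sigma-\wt\sigma$ is analytic for $|z|>\sqrt q$. By Stieltjes inversion, $\sigma=\wt\sigma$ on $(\sqrt q,\infty)$. Since $\sqrt q<E_+$, Theorem~\ref{main} applies.
\end{proof}

The positivity of $g$ in (G) cannot simply be omitted.

\begin{proposition}
There are two ergodic Markov chains of finite order, $\PP$ and $\wt\PP$, with $a_n\equiv1$ and $b_n\in\{0,-1,-2\}$, such that $\sigma=\wt\sigma$ but $\wt\PP\notin\{\PP,\PP^*\}$.
\end{proposition}

\begin{proof}
Take a stationary Markov chain of finite order on $\{0,1\}$ that has positive transition probabilities and is not reversible. For instance, take one that follows the periodic pattern $001011$ with probability close to $1$. Replace each $0$ by the letter $b=0$ and each $1$ by the word $(-1,-2)$, and let $\PP$ be the stationary version of the result. Define $\wt\PP$ in the same way with the word $(-2,-1)$. Both are ergodic Markov chains of finite order. The word $(0,-1)$ occurs only under $\PP$, so $\wt\PP\ne\PP$. Since the original chain is not reversible, $\wt\PP\ne\PP^*$.

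Let $T_b=\left(\begin{smallmatrix}z-b&-1\\1&0\end{smallmatrix}\right)$, and put $U=T_0$, $V=T_{-2}T_{-1}$ and $\wt V=T_{-1}T_{-2}$. Direct computation gives $\Tr V=\Tr\wt V$ and $\Tr UV=\Tr U\wt V$. By Fricke's theorem \cite{Horowitz}, the trace of a word in two matrices $U,V$ of determinant one is a polynomial in $\Tr U$, $\Tr V$ and $\Tr UV$. So the two substitutions, applied to the same finite word, give transfer matrices with equal traces. This trace minus $2$ is the characteristic polynomial of the Jacobi matrix with periodic boundary conditions. Changing the boundary conditions is a perturbation of rank at most two. Letting the length of the word tend to infinity, we get $\sigma=\wt\sigma$.
\end{proof}

\section{Appendix}

\begin{lemma}\label{lem:app}
For $L\ge L_0$, let $\Phi_L$ be analytic on the closed disc $|\kappa|\le1/(2L)$. Suppose that $|\Phi_L|\le C$ there, and that $|\Phi_{L+1}-\Phi_L|\le Ce^{-cL}$ on $|\kappa|\le1/(2L+2)$.
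\begin{itemize}
\item[1)] The Taylor coefficients $\phi_{j,L}$ of $\Phi_L$ have limits $\phi_j$ as $L\to\infty$. For every $n$, we have $\Phi_L(\kappa)=\sum_{j<n}\phi_j\kappa^j+O(L^{-n})$ uniformly on $|\kappa|\le1/(2L)$.
\item[2)] Let $\Phi$ be analytic on $D_R$, with $|\Phi-\Phi_L|\le Ce^{-cL}$ at all $\kappa\in D_R$ such that $1/(8L)\le|\kappa|\le1/(2L)$. If all $\phi_j$ vanish, then $\Phi\equiv0$.
\end{itemize}
\end{lemma}

\begin{proof}
By Cauchy's estimates the limits exist, and
\begin{equation}\label{coef}
|\phi_{j,L}-\phi_j|\le C\sum_{l\ge L}e^{-cl}(2l+2)^j.
\end{equation}
For fixed $j$ this is exponentially small in $L$. By the Schwarz lemma, a function bounded by $A$ on a disc of radius $\varrho$ has Taylor remainder of order $n$ at most $(n+1)A(|\kappa|/\varrho)^n$. Apply this to each term of
\[
\Phi_L=\Phi_{L_0}+\sum_{L_0\le l<L}(\Phi_{l+1}-\Phi_l).
\]
The remainder of $\Phi_L$ is then at most $C_n|\kappa|^n$, with $C_n$ independent of $L$. This proves 1).

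Suppose that all $\phi_j$ vanish. For $j\le cL/2$ and $l\ge L$ we have $((l+1)/(L+1))^j\le e^{c(l-L)/2}$. So \eqref{coef} gives $|\phi_{j,L}|\le Ce^{-cL}(2L+2)^j$ for these $j$. For the other $j$ we use $|\phi_{j,L}|\le C(2L)^j$. Summing, we obtain
\[
|\Phi_L(\kappa)|\le C\bigl(e^{-cL}+2^{-cL/2}\bigr),\qquad|\kappa|\le\frac1{4L+4}.
\]
Given a small $\kappa\in D_R$, choose $L=\lfloor1/(5|\kappa|)\rfloor$. It follows that $|\Phi(\kappa)|\le Ce^{-c'/|\kappa|}$ for some $c'>0$.

Thus $\Psi(w)=\Phi(1/w)$ is analytic in a half-plane $\RE w\ge R'$ and satisfies $|\Psi(w)|\le Ce^{-c'|w|}$ there. A bounded analytic function in this half-plane that is not identically zero satisfies
\[
\int_{\mathbb R}\frac{\log|\Psi(R'+\ii t)|}{1+t^2}\,dt>-\infty;
\]
see \cite[Chapter II]{Garnett}. Our estimate makes this integral equal to $-\infty$. Hence $\Psi\equiv0$, and $\Phi\equiv0$ on $D_R$.
\end{proof}

\end{document}
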